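# Sketch Once, Then Iterate: Linear Programming with One Projection per Halving of the Duality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear system solves, and how many different matrices, are needed to solve a linear program with $n$ variables. We work in exact arithmetic, start from a centered primal-dual pair, and count only products with the projection matrix of the central path method. The short step method halves the duality gap with $O(\sqrt n)$ sequential products, each with a new matrix. We show that one matrix suffices.

A deterministic algorithm halves the gap with $\widetilde O(\sqrt n)$ products with the projection at the starting point. A randomized algorithm applies this projection to an oblivious sketch of $B$ vectors and then needs only $\widetilde O(n/B)$ further products; its computation between products takes exponential time. Among randomized algorithms that use only this projection, the tradeoff is optimal up to logarithmic factors: the number of rounds times the number of products is $\Omega(n/\log^2 n)$.

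## 1. Introduction

Consider a linear program $\min_{Ax=b,\,x\ge0}c^\top x$, where $A\in\mathbb R^{d\times n}$ has full row rank, with dual slack $s=c-A^\top y$. Central path methods work with the orthogonal projection
$$P=\sqrt WA^\top(AWA^\top)^{-1}A\sqrt W,\qquad W=\mathrm{diag}(x/s).$$
A *product* $Ph$ amounts to one solve with $AWA^\top$. A new $W$ calls for a new factorization, or for a data structure that updates the old one.

The short step method (Renegar, 1988) changes $W$ about $\sqrt n$ times to halve the gap $x^\top s$. Song & Yu (2021) proposed oblivious sketches $R$ as a way to move expensive work to preprocessing. However, their matrix $PR^\top$ must be maintained as $W$ changes, and a sketch of $\widetilde O(\sqrt n)$ rows serves for only one of the $\sqrt n$ iterations. This leads to the following question:

*If the projection is never updated and is sketched only once, how many iterations are needed?*

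We answer it up to logarithmic factors. Call a strictly feasible pair $(x,s)$ *centered* if $x_is_i\ge x^\top s/(2n)$ for all $i$. A standard reformulation supplies such a starting pair (Ye et al., 1994). An algorithm sees $(x,s)$ and accesses the program only through products. A *round* is a batch of products chosen together.

**Theorem 1.1 (Main result).** *Let $(x,s)$ be a centered pair with projection $P$. In exact arithmetic, using products with this $P$ only, we can compute a centered pair of gap at most $x^\top s/2$ in either of two ways.*

*(a) For any $4\le B\le n$, apply $P$ to at most $B$ independent Gaussian vectors, and then make $O(n\log^4n/B)$ adaptive products. This succeeds with probability at least $1-1/n$, and uses exponential time between products.*

*(b) Deterministically, make $O(\sqrt n\log^4n)$ adaptive products.*

**Theorem 1.2 (Matching lower bound).** *Suppose a randomized algorithm makes at most $B$ products with the projection of the given centered pair, in at most $T$ rounds, where $1\le T\le B$. Suppose that on every program with $n$ variables it returns, with probability at least $2/3$, a feasible pair with at most half the gap. Then $TB=\Omega(n/\log^2n)$.*

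The output of (a) always satisfies the equality constraints. A failure is therefore visible, and the step can be repeated. Iterating Theorem 1.1, with $B\approx\sqrt{nb_{\rm sketch}}$ in (a), gives the following.

**Corollary 1.3.** *From a centered pair, the gap can be reduced by a factor $\delta\le1/2$ with $\lceil\log_2(1/\delta)\rceil$ distinct matrices and $\widetilde O(\sqrt n\log(1/\delta))$ products. If $b_{\rm sketch}\le n$ products are allowed per round, the same number of matrices and $\widetilde O(\sqrt{n/b_{\rm sketch}}\log(1/\delta))$ expected rounds suffice.*

At the sketch size $b_{\rm sketch}=\sqrt n$ of Song & Yu (2021), a halving thus takes $\widetilde O(n^{1/4})$ rounds and no projection maintenance.

**Remark 1.4.** These are bounds on solves, and we claim no new running time for explicit dense programs. Besides products, (b) only solves $\widetilde O(\sqrt n)$ explicit strongly convex-concave problems in $O(n)$ variables, which we treat as solved exactly. Theorem 1.2 does not cover algorithms that change the matrix within a halving.

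The proofs have three new components:

- An estimator that recovers a projection from $B$ sketch vectors with error $\widetilde O(1/B)$, in place of the usual $1/\sqrt B$, on the subspaces where the iterates move.
- An extragradient method whose entire trajectory is dominated by one vector of polylogarithmic $\ell_1$ norm.
- A resolvent martingale that bounds the progress of a round with many products.

### 1.1. Related works

**Linear programming.** Cohen et al. (2019), Lee et al. (2019) and Song & Yu (2021) keep the $\sqrt n$ short steps and amortize the changes of $P$. Lee & Sidford (2019) use $\widetilde O(\sqrt d)$ solves per halving, with changing matrices.

The closest work is Jiang et al. (2026), which solves linear programs in time $n^{\omega+o(1)}\log(1/\delta)$. It uses one projection per long step and, like us, the classical fact that a long step stays in an $\ell_1$ ball of radius $O(n)$. It forms the whole projection, which takes $n$ products. Theorem 1.1 lowers this count to $\widetilde O(\sqrt n)$.

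**Matrix games.** For simplex games with bounded entries, $\widetilde\Theta(\epsilon^{-2/3})$ products are sufficient (Karmarkar et al., 2026) and, for deterministic algorithms, necessary (Kornowski & Shamir, 2024). A long step has $\epsilon\approx1/n$. We obtain the rate $\epsilon^{-1/2}$ because our matrix has operator norm one.

Our iteration builds on mirror prox (Nemirovski, 2004). Treating a known model of the matrix implicitly is an existing idea. So, to our knowledge, is regularizing toward several earlier points at dyadic time scales. We credit both to the line of work in Karmarkar et al. (2026).

**Lower bounds for products.** Conditioning an invariant random matrix on past queries is the method of Braverman et al. (2020). See also Dereziński et al. (2026) for linear systems. We need a bound on rounds when the number of products is close to the dimension.

**Notations.** $\widetilde O$ hides powers of $\log n$, and $C,c>0$ denote absolute constants. The all-ones vector is $\mathbf 1$, and $\Pi_E$ is the orthogonal projection onto $E$. Unmarked norms are Euclidean or operator norms. We assume that $n$ is sufficiently large.

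## 2. Technique overview

This section states the main lemmas. All proofs are in the appendices.

### 2.1. A long step as a feasibility problem

**Definition 2.1 (Feasibility problem).** We are given product access to an orthogonal projection $P\in\mathbb R^{N\times N}$, a vector $z_0$, a compact convex set $\mathcal C\subset\{z>0:\|z\|_1\le1\}$, and $\epsilon\in[N^{-2},1]$. Some $z^*\in\mathcal C$ satisfies $Pz^*=Pz_0$. The task is to find $z$ with $Pz=Pz_0$ within $\ell_\infty$ distance $\epsilon$ of $\mathcal C$.

**Lemma 2.2 (Long step).** *The task of Theorem 1.1 reduces to one feasibility problem with $N=2n$, $\epsilon=1/(80n)$ and projection $\mathrm{diag}(P,I-P)$.*

In the upper bounds, $P$ now denotes the projection of Definition 2.1, and $Q=I-P$.

### 2.2. Restricted embedding

We split the sketch into two parts. The first gives linear constraints that $z^*$ is known to satisfy. The second estimates $P$ subject to those constraints.

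**Lemma 2.3 (Restricted embedding).** *Let $R_1,R_2\in\mathbb R^{B\times N}$ have independent $\mathcal N(0,1/B)$ entries. From $R_1,R_2,PR_1^\top,PR_2^\top$ one can construct a matrix $\widetilde P$ such that, with probability at least $1-1/N$,*
$$|q^\top(P-\widetilde P)p|\le\beta\|p\|_1\|q\|_1\quad\text{whenever }R_1Pp=0\text{ and }R_1Qq=0,$$
*where $\beta=C\log^2N/B$.*

The bound holds for all such $p,q$ simultaneously, so the same sketch serves every iteration.

### 2.3. Iterating with a model of the projection

We solve the game $\min_z\max_y y^\top P(z-z_0)$. Write points as $w=(z,y^+,y^-)$, with $y=y^+-y^-$, and let
$$\mathcal W=\Big\{w:\ z\in\mathcal C,\ \ R_1P(z-z_0)=0,\ \ y^\pm\ge\tfrac1{4N},\ \ \|y^+\|_1+\|y^-\|_1\le1,\ \ R_1Qy=0\Big\}.$$
For a matrix $M$, define the skew map $J_Mw=(M^\top y,-Mz,Mz)$, so that
$$\langle J_Mw,w'\rangle=y^\top Mz'-y'^\top Mz. \tag{1}$$
Put $F(w)=J_P(w-(z_0,0,0))$. Evaluating $F$ costs two products.

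Let $\psi(w)=\sum_i(w_i\ln w_i-w_i)$, with divergence
$$D(u,w)=\sum_i\big(u_i\ln(u_i/w_i)-u_i+w_i\big).$$
For a continuous strongly monotone map $G$, let $\mathrm{VI}(G)$ be the unique $w\in\mathcal W$ with $\langle G(w),u-w\rangle\ge0$ for all $u\in\mathcal W$.

We run $T=2^K$ steps. For each $0\le j\le K$, cut $\{1,\dots,T\}$ into consecutive *level-$j$ blocks* of length $2^j$. The *anchor* $a_j(t)$ is the average of the iterates $w_{t'}$ over the level-$j$ block preceding the one that contains $t$. In the first block it is $w_0$. In particular, $a_0(t)=w_{t-1}$.

**Algorithm 1** (Anchored extragradient)

1. $w_0\leftarrow\arg\min_{\mathcal W}\psi$.
2. For $t=1,\dots,T$, with a model $\widetilde P$ and a step size $\gamma_t\ge0$:
   - $\Psi_t(w)\leftarrow\sum_{j=0}^K2^{-j}D(w,a_j(t))$
   - $G_t(w)\leftarrow F(w_{t-1})+J_{\widetilde P}(w-w_{t-1})$
   - $h_t\leftarrow\mathrm{VI}(\gamma_tG_t+\nabla\Psi_t)$
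   - $w_t\leftarrow\mathrm{VI}(\gamma_tF(h_t)+\nabla\Psi_t)$
3. Let $\hat z$ be the $\gamma_t$-weighted average of the $z$-parts of the $h_t$, and let $r\leftarrow P(\hat z-z_0)$.
4. Choose $\zeta$ minimizing $\|r-QR_1^\top\zeta\|_\infty$, and return $z=\hat z-r+QR_1^\top\zeta$.

Call step $t$ *valid* if
$$\gamma_t\big\langle J_{P-\widetilde P}(h_t-w_{t-1}),\,h_t-w_t\big\rangle\le\tfrac12D(h_t,w_{t-1})+\tfrac12D(w_t,h_t). \tag{2}$$

**Lemma 2.4 (Progress and domination).** *The output always satisfies $Pz=Pz_0$. If all steps are valid, then with $\Delta=C(K+1)\log N$:*

*(i) $\|z-\hat z\|_\infty\le2\Delta/\sum_t\gamma_t$.*

*(ii) The coordinate-wise maximum of $w_0,\dots,w_T,h_1,\dots,h_T$ has $\ell_1$ norm $O((K+1)\Delta)$.*

Lemma 2.3 makes steps of size $\widetilde\Omega(B)$ valid, which gives Theorem 1.1(a).

For Theorem 1.1(b), we query a column of $P$ once its coordinate exceeds about $\sqrt\epsilon$. By (ii), this happens only $\widetilde O(1/\sqrt\epsilon)$ times. On the remaining coordinates, $\psi$ is curved enough to permit steps of size about $1/\sqrt\epsilon$.

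### 2.4. The lower bound

We hide a random $k\times k$ unitary matrix $O$ in the program, with $k$ somewhat larger than $B$. Halving the gap requires a vector that is nearly fixed by $O$ and correlates with a given vector $g$. The required closeness is about $1/\kappa$, where $\kappa\approx n/k$. We show that a resolvent of the known part of $O$ must then reach squared norm $\Omega(\kappa/\log n)$ on $g$, while it gains only a constant per round, plus a term proportional to the batch size.

## 3. Comparison between restricted embedding and coordinate-wise embedding

The coordinate-wise embedding of Song & Yu (2021) estimates $q^\top Pp$ for one fixed pair, with error $\widetilde O(B^{-1/2})$. It therefore needs fresh rows in each iteration. Lemma 2.3 is uniform over pairs and has error $\widetilde O(1/B)$, at the price of restricting the pairs and using an expensive decoder.

The gain comes from a choice of sides. Lee et al. (2019) place $R^\top R$ on the left of the projection, and Song & Yu (2021) place it on the right. Under our restrictions, both $Pp$ and $Qq$ have norm $\widetilde O(B^{-1/2})$. We use $R^\top RP$ when refining an approximation of $q$, and $QR^\top R$ when refining one of $p$. In each case the sketch error is multiplied by one of these short vectors.

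| Method | Matrices | Products | Rounds |
|---|---|---|---|
| Renegar (1988) | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |
| Song & Yu (2021) | $\sqrt n$, maintained | $n$ sketch columns | $\sqrt n$ |
| Jiang et al. (2026) | $1$ | $n$ | $1$ |
| Theorem 1.1(b) | $1$ | $\sqrt n$ | $\sqrt n$ |
| Theorem 1.1(a), $B\ge\sqrt n$ | $1$ | $B$ | $n/B$ |

Table 1: Cost of halving the gap, up to logarithmic factors. Other computation is not counted.

## A. Proof of Lemma 2.2

Here $P$ is the projection of the centered pair. Let $\mu=x^\top s/n$ and $v=\sqrt{xs/\mu}$, entrywise. Then $v_i\ge1/\sqrt2$, $\|v\|^2=n$ and $\|v\|_1\le n$.

Represent a pair $(x',s')$ by $\tilde x=W^{-1/2}x'/\sqrt\mu$ and $\tilde s=W^{1/2}s'/\sqrt\mu$. The current pair becomes $(v,v)$, and $\tilde x_i\tilde s_i=x_i's_i'/\mu$. The equality constraints become
$$P(\tilde x-v)=0,\qquad(I-P)(\tilde s-v)=0 .$$
They imply $\tilde x^\top\tilde s=v^\top(\tilde x+\tilde s)-n$. Define the compact convex set
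$$\mathcal C_0=\{(\tilde x,\tilde s)>0:\ \tilde x_i\tilde s_i\ge\tfrac14\text{ for all }i,\ \ v^\top(\tilde x+\tilde s)\le\tfrac54n\}.$$
It contains the central path point with parameter $\mu/4$, and its points have $\ell_1$ norm at most $\frac54\sqrt2\,n\le2n$. Take $\mathcal C=\mathcal C_0/(2n)$ and $z_0=(v,v)/(2n)$.

After rescaling, a solution of the feasibility problem is a vector $z$ that satisfies the equality constraints and has $\|z-z'\|_\infty\le1/40$ for some $z'\in\mathcal C_0$. Set
$$z^+=\tfrac{20}{21}\big(z+\tfrac1{20}(v,v)\big).$$
This vector also satisfies the equality constraints. Since $v_i/20>1/40$, we have $z^+\ge\frac{20}{21}z'>0$. Hence every complementarity product of $z^+$ is at least $\frac14(\frac{20}{21})^2>\frac16$. Its gap is at most
$$\tfrac{20}{21}\big(\tfrac54+\tfrac1{20}+\tfrac1{10}\big)n-n=\tfrac n3 .$$
So $z^+$ is centered, and its gap is less than half the original gap $n$. ∎

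## B. Proof of Lemma 2.3

We use three standard facts (Vershynin, 2018). Here $R$ is distributed as $R_1$.

- **Matrix deviation (Section 9.1).** Let $\mathcal K$ be a symmetric subset of the Euclidean unit ball, and let $\mathsf w=\mathbf E\sup_{v\in\mathcal K}\langle\xi,v\rangle$ for a standard Gaussian $\xi$. With probability at least $1-2e^{-u^2}$, all $v\in\mathcal K$ satisfy $\big|\|Rv\|-\|v\|\big|\le C(\mathsf w+u)/\sqrt B$.
- **Bernstein's inequality (Section 2.8).** For fixed $g,h$,
$$\Pr\big[|\langle Rg,Rh\rangle-\langle g,h\rangle|>t\|g\|\|h\|\big]\le2e^{-cB\min(t,t^2)}.$$
- **Maurey's lemma (Theorem 0.0.2).** Every point of the unit $\ell_1$ ball is within Euclidean distance $m^{-1/2}$ of an average of $m$ points of $\{0,\pm e_1,\dots,\pm e_N\}$.

If $B<\ln N$, then $\widetilde P=0$ suffices. Otherwise put $\eta=\sqrt{\ln N/B}$, and define the known polytopes
$$\mathcal D_P=\{p:\|p\|_1\le1,\ R_1Pp=0\},\qquad\mathcal D_Q=\{q:\|q\|_1\le1,\ R_1Qq=0\}.$$

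**Step 1: short images.** The image of the unit $\ell_1$ ball under $P$ has $\mathsf w=\mathbf E\|P\xi\|_\infty\le\sqrt{2\ln2N}$, and likewise for $Q$. By matrix deviation, with probability at least $1-1/(2N)$,
$$\|Pp\|\le C\eta\ \text{ on }\mathcal D_P,\qquad\|Qq\|\le C\eta\ \text{ on }\mathcal D_Q. \tag{3}$$
Condition on such an $R_1$.

**Step 2: nets.** Let $\ell\ge0$ be the largest integer with $2^\ell\le B/\ln N$. For $0\le j\le\ell$, Maurey's lemma covers each polytope by $(2N+1)^{2^j}$ balls of radius $2^{-j/2}$. Pick one point of the polytope from each ball that meets it. These nets lie *inside* the polytopes and do not depend on $R_2$.

For $p\in\mathcal D_P$ and $q\in\mathcal D_Q$, let $p_j,q_j$ be nearest net points at level $j$, and set $p_{-1}=q_{-1}=0$. The increments $\dot p_j=p_j-p_{j-1}$ and $\dot q_j=q_j-q_{j-1}$ have norm at most $5\cdot2^{-j/2}$. Also $\|p-p_\ell\|,\|q-q_\ell\|\le3\eta$.

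**Step 3: the estimator.** Telescoping gives
$$q^\top Pp=\sum_{j=0}^{\ell}\Big(\langle\dot q_j,Pp_j\rangle+\langle q_{j-1},\dot p_j\rangle-\langle Qq_{j-1},\dot p_j\rangle\Big)+\langle q,p-p_\ell\rangle+e,$$
where $e=\langle q-q_\ell,Pp_\ell\rangle-\langle Qq,p-p_\ell\rangle$. By (3), $|e|\le C\eta^2$. The following quantity is computable from the sketches:
$$\Phi(q,p)=\sum_{j=0}^{\ell}\Big(\langle R_2\dot q_j,R_2Pp_j\rangle+\langle q_{j-1},\dot p_j\rangle-\langle R_2Qq_{j-1},R_2\dot p_j\rangle\Big)+\langle q,p-p_\ell\rangle .$$

As $p,q$ vary, at most $2(2N+1)^{3\cdot2^j}$ pairs of vectors are sketched at level $j$. Apply Bernstein's inequality with $t=C2^{j/2}\eta$, noting that $2^{j/2}\eta\le1$. For large $C$, a union bound covers all these pairs and levels with probability at least $1-1/(2N)$.

In each pair, one vector has norm at most $5\cdot2^{-j/2}$. The other has norm at most $C\eta$ by (3). So every sketched inner product has error $O(\eta^2)$, and
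$$|\Phi(q,p)-q^\top Pp|\le C(\ell+1)\eta^2\le\beta/2\quad\text{on }\mathcal D_Q\times\mathcal D_P .$$

**Step 4: a linear model.** Choose any matrix $\widetilde P$ with $|q^\top\widetilde Pp-\Phi(q,p)|\le\beta/2$ for all pairs of vertices of the two polytopes. If there is none, take $\widetilde P=0$. This is a finite system of linear inequalities, of exponential size, and on the events above $P$ satisfies it. Then $|q^\top(P-\widetilde P)p|\le\beta$ on pairs of vertices. Bilinearity and scaling finish the proof. ∎

## C. Analysis of Algorithm 1

For $a,b>0$ we have
$$a\ln\frac ab-a+b\ \ge\ \max\Big\{\frac{(a-b)^2}{2\max(a,b)},\ (\sqrt a-\sqrt b)^2\Big\}. \tag{4}$$
The first bound is Taylor's theorem. The second follows from $\ln t\le t-1$ at $t=\sqrt{b/a}$.

### C.1. Proof of Lemma 2.4

The identity $Pz=Pz_0$ is immediate from lines 3 and 4.

Let $\Lambda=\sum_{j=0}^K2^{-j}\ge1$. Since $\Psi_t-\Lambda\psi$ is affine,
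$$\langle\nabla\Psi_t(w),u-w\rangle=\Psi_t(u)-\Psi_t(w)-\Lambda D(u,w).$$
The two variational inequalities therefore give, for every $u\in\mathcal W$,
$$\gamma_t\langle G_t(h_t),h_t-w_t\rangle\le\Psi_t(w_t)-\Psi_t(h_t)-\Lambda D(w_t,h_t),$$
$$\gamma_t\langle F(h_t),w_t-u\rangle\le\Psi_t(u)-\Psi_t(w_t)-\Lambda D(u,w_t).$$
We have $F(h_t)-G_t(h_t)=J_{P-\widetilde P}(h_t-w_{t-1})$ and $\Psi_t(h_t)\ge D(h_t,w_{t-1})$. Adding the two inequalities and (2) yields
$$\gamma_t\langle F(h_t),h_t-u\rangle+\tfrac12\Psi_t(h_t)+\tfrac12D(w_t,h_t)\le\sum_{j}2^{-j}\big(D(u,a_j(t))-D(u,w_t)\big).$$

Consider a level-$j$ block with anchor $a$ and average iterate $a'$. The function $D(u,\cdot)$ is convex, so the $j$-th terms on the right sum over this block to at most $D(u,a)-D(u,a')$. These differences telescope over the blocks to at most
$$D(u,w_0)\le\psi(u)-\psi(w_0)=O(\log N).$$

Take $u=(z^*,y^+,y^-)\in\mathcal W$. By (1) and $Pz^*=Pz_0$, we have $\langle F(h),h-u\rangle=y^\top P(z_h-z_0)$, where $z_h$ is the $z$-part of $h$. Thus
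$$\Big(\sum_t\gamma_t\Big)y^\top r+\frac12\sum_t\big(\Psi_t(h_t)+D(w_t,h_t)\big)\le\Delta. \tag{5}$$

**Part (i).** Every $y$ with $\|y\|_1\le1/2$ and $R_1Qy=0$ is allowed in (5): add $1/(4N)$ to each entry of its positive and negative parts. By linear programming duality,
$$\min_\zeta\|r-QR_1^\top\zeta\|_\infty=\max\{y^\top r:\|y\|_1\le1,\ R_1Qy=0\}\le2\Delta\Big/\sum_t\gamma_t .$$

**Part (ii).** Taking $y=0$ in (5) gives $\sum_t(\Psi_t(h_t)+D(w_t,h_t))\le2\Delta$.

Fix a coordinate $i$. Let $f_t=\sqrt{h_{t,i}}$, and let $\sigma_i$ be the contribution of coordinate $i$ to $\sum_t\Psi_t(h_t)$. For a block $I$, let $m_I$ be the mean of $f$ on $I$. Each anchor is constant on its block. So by (4), $\sigma_i$ is at least the sum of the variances of $f$ on all blocks, plus $(m_{\{1,\dots,T\}}-\sqrt{w_{0,i}})^2$.

If $I'$ is a half of $I$, the variance on $I$ is at least $(m_{I'}-m_I)^2$. Descending from the full block to $\{t\}$ and using Cauchy–Schwarz, we obtain
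$$(f_t-\sqrt{w_{0,i}})^2\le(K+1)\sigma_i\quad\text{for all }t.$$
Hence $\sum_i\max_th_{t,i}\le2\|w_0\|_1+4(K+1)\Delta$. By (4) again,
$$\sum_i\max_{t\ge1}w_{t,i}\le2\sum_i\max_th_{t,i}+2\sum_tD(w_t,h_t).$$
Together with $\|w_0\|_1\le2$, these bounds prove (ii). ∎

### C.2. Proof of Theorem 1.1(a)

Use the model of Lemma 2.3 and $\gamma_t=1/(4\beta)$ in every step.

Let $\delta_z,\delta_y$ be the $z$- and $y$-parts of a difference $u-w$ of two points of $\mathcal W$. Then $R_1P\delta_z=0$ and $R_1Q\delta_y=0$. By (4) and Cauchy–Schwarz,
$$\|\delta_z\|_1^2+\|\delta_y\|_1^2\le4D(u,w).$$
By (1), Lemma 2.3 and $ab\le(a^2+b^2)/2$, the inner product in (2) is at most $2\beta\big(D(h_t,w_{t-1})+D(w_t,h_t)\big)$. So every step is valid.

Since $\hat z\in\mathcal C$, Lemma 2.4(i) solves the feasibility problem once $T\ge8\beta\Delta/\epsilon$. A power of two $T=O(1+\log^4N/(\epsilon B))$ suffices.

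Finally apply Lemma 2.2, with $\lfloor B/4\rfloor$ rows in each of $R_1$ and $R_2$. Each row costs two products of the original projection with Gaussian vectors. ∎

### C.3. Proof of Theorem 1.1(b)

Take $R_1=0$, $\theta=\sqrt\epsilon$ and $\bar\gamma=1/(4\theta)$. Maintain the set $S$ of indices $i$ for which $z_i$, $y_i^+$ or $y_i^-$ has exceeded $\theta/2$ in $w_0$ or in an accepted $h_t$ or $w_t$. Query $Pe_i$ when $i$ enters $S$.

Let $\widetilde P$ agree with $P$ on the rows and columns in $S$, and vanish elsewhere. Then $P-\widetilde P$ is supported on $S^c\times S^c$ and has norm at most one.

**Validity.** For a trial step size $\gamma$, let $\phi(\gamma)$ be the largest entry of the resulting $h_t$ and $w_t$ with index outside $S$. The corresponding entries of $w_{t-1}$ are at most $\theta/2$.

Suppose $\phi(\gamma)\le\theta$. By (4), each of the two differences in (2) satisfies
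$$\|(\delta_z)_{S^c}\|^2+\|(\delta_y)_{S^c}\|^2\le4\theta D,$$
where $D$ is the matching divergence in (2). By (1), the inner product in (2) is then at most $2\theta$ times the sum of the two divergences. So the step is valid if also $\gamma\le\bar\gamma$. A step with $\gamma=0$ is always valid.

**Step size.** Apply the first of these rules that fits.

1. If $\phi(\bar\gamma)\le\theta$, accept $\bar\gamma$.
2. If $\phi(0)>\theta/2$, accept $0$.
3. Otherwise, bisect until $\phi(\gamma)\in(\theta/2,\theta]$, and accept $\gamma$.

The maps passed to $\mathrm{VI}$ are $1$-strongly monotone, because all entries on $\mathcal W$ are at most one. Changing such a map by $\tau$ in supremum norm moves its solution by at most $\tau$. The maps $F$ and $G_t$ are $O(1)$-bounded and $O(1)$-Lipschitz on $\mathcal W$, using $Pz_0=Pz^*$. Hence $\phi$ is $O(1/\theta)$-Lipschitz on $[0,\bar\gamma]$. Bisection therefore ends after $O(\log N)$ trials, each costing two products.

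**Counting.** All accepted steps are valid, so Lemma 2.4(ii) gives $|S|=O((K+1)\Delta/\theta)$ at the end. Each use of rule 2 or 3 enlarges $S$. Therefore $\sum_t\gamma_t\ge(T-|S|)/(4\theta)$.

By Lemma 2.4(i), it suffices that $T\ge|S|+8\theta\Delta/\epsilon$. This holds for a power of two $T=O(\log^3N/\sqrt\epsilon)$. The total is $O(\log^4N/\sqrt\epsilon)$ products, and Lemma 2.2 completes the proof. ∎

## D. Proof of Theorem 1.2

### D.1. A resolvent martingale

Let $O$ be a Haar random $k\times k$ unitary matrix, and let $g\in\mathbb C^k$ be an independent, publicly known unit vector. Fix $\kappa\ge2$ and $\rho=\sqrt{1-1/\kappa}$.

Consider a deterministic algorithm in which each round is a batch of products with $O$ or a batch of products with $O^*$. After round $t$ it knows $O$ on a subspace $U_t$, with image $U_t'$. By invariance of Haar measure, the unknown part $\Omega:U_t^\perp\to U_t'^\perp$ is conditionally a Haar random isometry. Put $O_t=O\Pi_{U_t}$ and $Z_t=(I-\rho O_t)^{-1}$.

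**Lemma D.1.** *If there are $T\ge1$ rounds and $B\le ck$ products, then with probability at least $0.9$,*
$$\|Z_Tg\|^2\le C(T+\kappa B/k).$$

*Proof.* Let $M_t=Z_t+Z_t^*-I$. Expanding gives
$$M_t=Z_t^*(I-\rho^2\Pi_{U_t})Z_t=Z_t(I-\rho^2\Pi_{U_t'})Z_t^*\succeq0.$$
Hence, with $f=\Pi_{U_t^\perp}Z_tg$,
$$\|f\|^2\le g^*M_tg,\qquad\|Z_t\Pi_{U_t'^\perp}\|_F^2\le\operatorname{tr}M_t. \tag{6}$$
For $e\perp U_t'$ we have $Z_te-e\in U_t'$, and so $e^*M_te=\|e\|^2$. Therefore
$$\|Z_te\|^2\le\kappa\|e\|^2,\qquad\|\Pi_{U_t^\perp}Z_te\|\le\|e\|. \tag{7}$$
In particular, $\Theta=\rho\,\Pi_{U_t^\perp}Z_t$ is a contraction from $U_t'^\perp$ to $U_t^\perp$.

Let $Y=O_{t+1}-O_t$. Its conditional law is invariant under multiplication by unit complex numbers. The function $\lambda\mapsto(I-\rho O_t-\rho\lambda Y)^{-1}$ is analytic near the closed unit disc. By the mean value property, $Z_t$ and $M_t$ are martingales, with $M_0=I$. The maximal inequality for nonnegative martingales shows that, with probability at least $0.98$, for all $t$,
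$$g^*M_tg\le100,\qquad\operatorname{tr}M_t\le100k. \tag{8}$$

Condition on a history that satisfies (8) at time $t$. The resolvent identity gives
$$(Z_{t+1}-Z_t)g=\rho Z_ta,\qquad\text{where }a=YZ_{t+1}g=Y(f+\Theta a).$$
Let $E$ be the span of the new queries after removing their known components, and let $r=\dim E$.

In each case below, $\Gamma$ is a compression of $\Omega$ between two fixed subspaces of dimension at most $r$. For fixed unit vectors, $\Pr[|u^*\Omega v|^2>\tau]\le e^{-ck\tau}$. A union bound over nets of the two unit spheres thus gives $\mathbf E\|\Gamma\|^2\le Cr/k$. Let $\mathcal E$ be the event $\|\Gamma\|\le1/2$.

*Products with $O^*$.* Here $Y=\Pi_E\Omega$. Let $\Gamma$ be the compression from $\Theta E$ to $E$. On $\mathcal E$ we have $\|a\|\le2\|\Pi_E\Omega f\|$. By (6)–(8),
$$\mathbf E\big[\|Z_ta\|^2;\mathcal E\big]\le C\kappa r/k.$$

*Products with $O$.* Here $Y=\Omega\Pi_E$. Let $\Gamma$ be the compression from $E$ to $E'=\Theta^*E$. Then $a=\Omega\xi$, where $\xi\in E$ satisfies
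$$\xi=\Pi_Ef+\Pi_E\Theta\Gamma\xi.$$
On $\mathcal E$, the vector $\xi$ is determined by $\Gamma$, and $\|\xi\|\le2\|f\|\le20$.

Write $a=\Gamma\xi+a'$. Given $\Gamma$, the direction of $a'$ is uniform in the complement of $E'$ in $U_t'^\perp$, which has dimension at least $k/2$. Apply (7) to $\Gamma\xi$, and the Frobenius bound in (6) to $a'$. This gives
$$\mathbf E\big[\|Z_ta\|^2;\mathcal E\big]\le C(\kappa r/k+1).$$

Now multiply each increment of $Z_tg$ by the indicators of $\mathcal E$ and of (8) at time $t$. The event $\mathcal E$ is invariant under multiplying $\Omega$ by a unit complex number, so the truncated increments still have conditional mean zero. Their sum has second moment at most $C(T+\kappa B/k)$.

Except with probability $0.02+CB/k$, no increment is truncated. Since $\|Z_0g\|=1$, Markov's inequality proves the lemma. ∎

For $z\in U_T'$ we have $O_T^*z=O^*z$, and so $g^*z=(Z_Tg)^*(z-\rho O^*z)$. Since $1-\rho\le1/\kappa$,
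$$|g^*z|\le\|Z_Tg\|\,\big(\|z-Oz\|+\|z\|/\kappa\big). \tag{9}$$

### D.2. The hard programs

Let $C_0=10^4$. Choose $C_1$, and then $C_2$, sufficiently large. Set
$$k=\lceil C_2\max(B\log n,\sqrt n)\rceil,\qquad\kappa=\frac n{C_0k},\qquad H=C_1\sqrt{\log n},\qquad m=n-16k.$$
If $\kappa<2$, then $B=\Omega(n/\log n)$ and the theorem holds. So assume $\kappa\ge2$. Draw $g$ uniformly from the unit sphere and reveal it.

For $z\in\mathbb C^k\cong\mathbb R^{2k}$, let
$$\xi=\tfrac1{\sqrt2}(z+Oz,\ z-Oz)\in\mathbb R^{4k},\qquad\sigma=\operatorname{Re}g^*z .$$
Put $H_j=\kappa H$ on the first $2k$ coordinates and $H_j=H$ on the others. Let $c_j=(1/2-H_j^{-2})^{1/2}$.

Define the subspace $L\subset\mathbb R^n$, parametrized by $z$ and $t\in\mathbb R^{4k}$, to consist of the vectors with the following entries:

- for each $j\le4k$, the four entries $t_j\pm c_j\xi_j$ and $\pm\xi_j/H_j$;
- $m$ further entries, all equal to $-\sigma/\sqrt m$.

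The program is $\min\{\mathbf 1^\top x:x\in\mathbf 1+L,\ x\ge0\}$. The pair $x=s=\mathbf 1$ is centered, has gap $n$, and has projection $P=I-\Pi_L$. A point of $\mathbf 1+L$ is feasible exactly when
$$t_j\ge c_j|\xi_j|-1,\qquad|\xi_j|\le H_j,\qquad\sigma\le\sqrt m. \tag{10}$$
Its cost is $n+2\sum_jt_j-\sqrt m\,\sigma$.

**Simulating a product.** The pair $(\xi,\sigma)$ is embedded isometrically, and orthogonally to the known $t$-directions. Projecting onto $L$ therefore amounts to minimizing
$$\|z-u_1\|^2+\|Oz-u_2\|^2+(\operatorname{Re}g^*z-u_3)^2$$
for known $u_1,u_2,u_3$. The minimizer solves $2z+g\operatorname{Re}g^*z=u_1+O^*u_2+u_3g$. So a product with $P$ is computed exactly by one product with $O^*$, followed by one with $O$.

**Lemma D.2.** *With probability at least $0.9$, the optimal value is at most $n/4$.*

*Proof.* Let $Z=(I-\rho O)^{-1}$, $M=Z+Z^*-I=Z^*Z/\kappa$ and $\nu=g^*Mg$. Then
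$$\nu-1=2\operatorname{Re}\sum_{j\ge1}\rho^jg^*O^jg.$$
The summands are uncorrelated, by phase invariance. We use $\mathbf E|\operatorname{tr}O^j|^2=\min(j,k)$ (Diaconis & Evans, 2001), which gives
$$\mathbf E|g^*O^jg|^2=\frac{\mathbf E|\operatorname{tr}O^j|^2+k}{k(k+1)}\le\frac2k .$$
Thus $\mathbf E(\nu-1)^2\le8\kappa/k\le8/C_0$. So $\nu\ge1/2$ with probability at least $0.99$.

Take $z=\sqrt m\,Mg/\nu$, so that $\sigma=\sqrt m$. The matrix $Z$ is normal, and
$$\|Zg\|^2=\kappa\nu,\qquad\|Z\|\le2\kappa,\qquad\|(I-O)Z\|\le2.$$
When $\nu\ge1/2$, it follows that
$$\|z\|\le3\sqrt{n\kappa}=3\kappa\sqrt{C_0k},\qquad\|z-Oz\|\le3\sqrt{n/\kappa}=3\sqrt{C_0k}.$$

The law of $(g,O)$ is invariant under unitary changes of basis. Hence each half of $\xi$ has a uniformly random direction in $\mathbb R^{2k}$. With probability at least $0.99$, all entries of each half are at most $C\sqrt{\log n/k}$ times its norm. For large $C_1$, this gives $|\xi_j|\le H_j$.

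With $t_j=c_j|\xi_j|$, the point satisfies (10). Its cost is at most
$$16k+\sqrt2\|\xi\|_1\le16k+4\sqrt k\|z\|\le16k+12n/\sqrt{C_0}\le n/4.\qquad∎$$

### D.3. Completing the proof

Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over $(g,O)$. Simulate it by products with $O$ and $O^*$. Read $z$ from its primal output, and query $O^*z$ in one more round. This uses at most $2T+1$ rounds and $2B+1$ products. Let $Z_{\rm end}$ be the resolvent of Section D.1 after the last round.

With positive probability, the algorithm succeeds and the conclusions of Lemmas D.1 and D.2 both hold. In that case its gap is at most $n/2$, so its cost is at most $3n/4$. Since $t_j\ge-1$,
$$\sqrt m\,\sigma\ge n/4-8k\ge n/5.$$

By (10), $\|z-Oz\|\le2\sqrt kH$ and $\|z\|\le\sqrt{2k}\,\kappa H$. Now (9) gives $\sqrt n/5\le4\sqrt kH\|Z_{\rm end}g\|$. Combining this with Lemma D.1,
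$$\frac{C_0\kappa}{400\,C_1^2\log n}\le\|Z_{\rm end}g\|^2\le C\Big(T+\frac{\kappa}{C_2\log n}\Big).$$

For large $C_2$, this forces $T=\Omega(n/(k\log n))$. If $B\log n\ge\sqrt n$, then $TB=\Omega(n/\log^2n)$. Otherwise $B\ge T=\Omega(\sqrt n/\log n)$, which gives the same bound. ∎
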